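# The deterministic space complexity of counting triangles in data streams, with and without oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the space that a deterministic algorithm needs to approximate the number of triangles in an insertion-only stream of edges. For graphs with at most $m$ edges and at least $\tau$ triangles, we present a deterministic one-pass algorithm with relative error $\epsilon$ that uses $\tilde O(\min\{m,\,m^2/(\epsilon^2\tau)\})$ space. It trains a small logistic model of the graph, in exponential time, and counts triangles in the model. For $\epsilon\le 1/100$ and $\tau$ up to a small constant times $m^{3/2}$, we prove a matching lower bound. It holds for any constant number of passes, even with a degree oracle and an edge-triangle oracle. Both bounds extend to cliques of any fixed size. We also find the trade-off between space and approximation factor that an edge-triangle oracle gives on arbitrary graphs. Finally, we classify all fixed connected patterns. When the number of copies is of the largest possible order and $\epsilon$ is a small constant, deterministic one-pass counting without oracles takes $O(\log n)$, $\tilde\Theta(\sqrt m)$ or $\tilde\Theta(m)$ space, and we determine which.

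## 1. Introduction

The number of triangles is a basic statistic of a network, and estimating it is among the most studied problems in the data stream model. In this model the edges arrive one at a time in an adversarial order, and the algorithm must use much less memory than it takes to store them.

The problem was introduced by Bar-Yossef, Kumar and Sivakumar [4]. Even deciding whether a triangle exists requires memory linear in the number of edges [6], so space bounds are stated in terms of a lower bound on the number of triangles. For randomized algorithms these bounds are now well understood [5, 17, 21, 22]. To our knowledge, all the known sublinear algorithms are randomized.

Recent work gives the algorithm access to an oracle that has been trained on earlier data [9]. Jowhari and Rahmati [18] introduced the edge-triangle oracle, which tells whether an edge lies in a triangle. With this oracle and a degree oracle, they obtained a randomized two-pass algorithm that uses $\tilde O(\epsilon^{-2}\sqrt m)$ space on every graph.

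The edge-triangle oracle has a further consequence. If it accepts $m'$ edges, then the number of triangles lies between $m'/3$ and $(2m')^{3/2}/6$. A single counter therefore gives a $\sqrt{2m}$-approximation with no randomness at all. This raises two questions. How well can triangles be counted deterministically, and how much do the oracles contribute?

In this paper we answer both questions. Even without an oracle, a deterministic one-pass algorithm can save a factor equal to the average number of triangles on an edge, up to a factor $\epsilon^{-2}\operatorname{polylog} n$. Neither a constant number of extra passes nor the two oracles can improve on this.

### 1.1. Preliminaries

The input is a simple graph $G=(V,E)$ with $V=[n]$, $m$ edges and adjacency matrix $A$. Each edge appears once in the stream, and $n$ is known. We write $T$ for the number of triangles and $t_e$ for the number of triangles on the edge $e$. For a fixed graph $H$ on $h$ vertices, $T_H$ is the number of copies of $H$ in $G$, not necessarily induced. An *embedding* is an injective homomorphism, so $H$ has $|\mathrm{Aut}(H)|\,T_H$ embeddings in $G$.

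Space is measured in bits and includes all working memory. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$, and constants may depend on $H$. We put $L=\lceil\log_2 2n\rceil$.

**Definition 1.1 (Counting Problem).** In $\mathrm{Count}(H;m,\tau,\epsilon)$, the graph is promised to have at most $m$ edges and to satisfy $T_H\ge\tau$. The algorithm must output $\hat T$ with $|\hat T-T_H|\le\epsilon T_H$.

**Definition 1.2 (Oracles [18]).** A degree oracle returns the degree in $G$ of any vertex. An edge-triangle oracle is asked about an edge $e$ read from the stream, and returns TRUE exactly when $t_e>0$.

A *fractional edge cover* gives nonnegative weights to the edges so that the total weight at every vertex is at least 1. Its minimum total weight is denoted by $\rho(H)$. If the weight at every vertex is exactly 1, the cover is a *fractional perfect matching*, and then $\rho(H)=h/2$.

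**Definition 1.3 (2-Bicritical Graph [25]).** A graph $H$ with $h\ge3$ is 2-bicritical if $H-v$ has a fractional perfect matching for every vertex $v$.

Cliques on at least three vertices and odd cycles are 2-bicritical. Bipartite graphs and $K_4$ minus an edge are not.

We use Hoeffding's inequality in the form $\mathbb P[\sum_i \xi_ic_i\ge t]\le\exp(-t^2/(2\sum_i c_i^2))$, for independent uniform signs $\xi_i$. We also use the following special case of an inequality of Friedgut [13].

**Lemma 1.4 (Edge Cover Bound).** *Let $J$ be a graph without isolated vertices. Give each edge $e$ of $J$ a symmetric matrix $M_e\in[0,1]^{n\times n}$ whose entries sum to at most $z$. Then*
$$\sum_{\varphi:V(J)\to[n]}\ \prod_{e=\{i,j\}\in E(J)}M_e(\varphi(i),\varphi(j))\le z^{\rho(J)}.$$

In particular, a graph $H$ without isolated vertices has at most $(2m)^{\rho(H)}$ embeddings in $G$.

### 1.2. Previous Work

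Table 1 lists the algorithms closest to ours. Here $\Delta$ is the maximum degree, and $\Delta_E$ and $\Delta_V$ are the largest numbers of triangles on an edge and on a vertex.

**Table 1.** Previous arbitrary order triangle counting algorithms. All are randomized.

| Ref. | Space | Pass | Oracle |
|---|---|---|---|
| [21] | $\tilde O(\epsilon^{-2}m^3/T^2)$ | 1 | – |
| [17] | $\tilde O(\epsilon^{-2}(m/T)(\Delta_E+\sqrt{\Delta_V}))$ | 1 | – |
| [22] | $\tilde O(\epsilon^{-2}m/\sqrt T)$ | 2 | – |
| [12] | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 3 | – |
| [18] | $\tilde O(\epsilon^{-2}\Delta)$ | 1 | edge-triangle |
| [18] | $\tilde O(\epsilon^{-2}\sqrt m)$ | 2 | edge-triangle + degree |

Bera and Chakrabarti [5] proved a lower bound of $\Omega(\min\{m/\sqrt T,\,m^{3/2}/T\})$ for randomized multi-pass algorithms. Sawettamalya and Yu [26] showed that a factor $\epsilon^{-2}$ is needed in one pass. For a general pattern, three randomized passes and $\tilde O(\epsilon^{-2}m^{\rho(H)}/T_H)$ space suffice [12]. Etgar et al. [11] study how to avoid prior knowledge of $T$ in random order streams.

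Deterministic streaming bounds have recently been studied for maximum cut [19] and maximum clique [10], but we know of no such study for approximate triangle counting. A natural approach is to combine a cut sparsifier with weak regularity [14, 20], aiming at additive error $\delta n^3$ from a summary of size $\tilde O(n/\delta^2)$. This could save space only when $T\gg n^{5/2}$. We show that the true threshold is $T\approx m$.

Our algorithm builds on three known ideas:

- Deterministic sampling by repeated halving comes from computational geometry [3, 7].
- Replacing a sparse weighted object by a bounded one is the dense model principle of Green and Tao [15]. Such models are built iteratively in [14, 27], and from approximate answers in [16]. Logistic models of triangle-rich graphs appear in [8].
- Exchanging the edges of a pattern one at a time is the usual proof of the counting lemma [20].

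What gives the optimal bound is a single error measure, used in all three steps. It charges a pair of vertex sets in proportion to the number of vertices they contain.

### 1.3. Our Results

Table 2 summarizes our main bounds. Every upper bound is a deterministic one-pass algorithm. Every lower bound holds for deterministic algorithms with a constant number of passes and both oracles. The lower bounds assume $\epsilon\le1/100$, $\tau\le c\,m^{h/2}$ and $\lambda\le c\sqrt m$, for a small constant $c>0$.

**Table 2.** Deterministic space bounds in this work.

| Problem | Space | Oracle used | Theorems |
|---|---|---|---|
| Triangles | $\tilde\Theta(\min\{m,\ m^2/(\epsilon^2\tau)\})$ | – | 2.5, 3.1 |
| Cliques $K_h$ | $\tilde\Theta(\min\{m,\ m^{(h+1)/2}/(\epsilon^2\tau)\})$ | – | 2.5, 3.1 |
| Odd cycles $C_h$, constant $\epsilon$ | $\tilde\Theta(\min\{m,\ m^{(h+1)/2}/\tau\})$ | – | 2.5, 3.3 |
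| Triangles within a factor $\lambda$, no promise on $T$ | $\tilde\Theta(m/\lambda)$ | edge-triangle | 2.6, 3.2 |

The triangle algorithm needs neither $m$ nor $\tau$ in advance. With $\tilde O(s/\epsilon^2)$ space it always satisfies
$$|\hat T-T|\le\epsilon\,(T+m^2/s).$$
It can therefore report an interval that is certain to contain $T$.

Theorem 3.4 treats every connected pattern, in one pass and without oracles, when $\tau$ is a small constant times $m^{\rho(H)}$ and $\epsilon$ is a small constant. The space is $O(\log n)$ for stars, $\tilde\Theta(\sqrt m)$ for 2-bicritical graphs, and $\tilde\Theta(m)$ for all other graphs.

These results concern space only. The algorithms use exhaustive search and take exponential time.

## 2. Algorithms

In this section we sample the stream deterministically, train a model on the sample, and count in the model. The middle step is needed because the sample need not contain a single triangle.

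A *rectangle* is a set $R=S\times U$, where $S,U\subseteq V$ are nonempty and may overlap. Its *width* is $w(R)=|S|+|U|$. For a matrix $M$, let $M(R)$ be the sum of its entries in $R$. For an edge set $F$, let $A_F$ be its adjacency matrix.

Fix an integer $s\ge1$ and $\epsilon\in(0,1)$. We may assume that $1/\epsilon$ is an integer. We may also assume $s/\epsilon^2\le n^2$, since otherwise we can store the graph. Put
$$\eta=\epsilon/11,\qquad \alpha=m/s,\qquad \mu(R)=A(R)+\alpha\,w(R).$$
All errors will be measured against $\mu(R)$. The value of $\alpha$ is needed only after the stream ends.

### 2.1. A deterministic sample

Let $F$ be a set of $2k$ edges. We call $F'\subset F$ a *good half* if $|F'|=k$ and every rectangle $R$ satisfies
$$\big(2A_{F'}(R)-A_F(R)\big)^2\le16\,L\,w(R)\,A_F(R).\tag{1}$$

**Lemma 2.1.** *A good half exists and can be found deterministically in $O(kL)$ space.*

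*Proof.* Pair up the edges of $F$, and keep one edge of each pair uniformly and independently. Fix $R$ with $A_F(R)>0$, as otherwise (1) is trivial. Let $a_e\in\{0,1,2\}$ be the contribution of $e$ to $A_F(R)$. Then $2A_{F'}(R)-A_F(R)$ is a sum of independent terms $\pm(a_e-a_{e'})$, one for each pair, and
$$\sum(a_e-a_{e'})^2\le\sum_{e\in F}a_e^2\le2A_F(R).$$
By Hoeffding's inequality, (1) fails with probability at most $2e^{-4Lw(R)}\le2(2n)^{-4w(R)}$. There are at most $(2n)^w$ rectangles of width $w$, and $\sum_{w\ge1}2(2n)^{-3w}<1$. So a good half exists.

It suffices to check (1) when $S$ and $U$ consist of endpoints of $F$, since other vertices only increase the width. All candidate halves and all such rectangles can be enumerated in $O(kL)$ space. □

**Algorithm 1.** One-pass deterministic sampling.

```
1: γ ← η/(4L);  k ← ⌈8Ls/γ²⌉;  m ← 0;  F_0, F_1, ... ← ∅
2: for each edge e in the stream do
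3:     add e to F_0;  m ← m + 1
4:     while some F_j has 2k edges do
5:         add a good half of F_j to F_{j+1};  F_j ← ∅
6: return m and W = Σ_j 2^j A_{F_j}
```

An edge at level $j$ has weight $2^j$. At most $m/2^j$ edges ever enter that level, so halvings occur only at levels $j<2L$.

**Lemma 2.2.** *Algorithm 1 uses $O(\epsilon^{-2}sL^5)$ space, and $|W(R)-A(R)|\le\eta\,\mu(R)$ for every rectangle $R$.*

*Proof.* There are $O(L)$ levels, each holding at most $2k=O(\epsilon^{-2}sL^3)$ edges. This gives the space bound.

Fix $R$ and write $w=w(R)$. Let $E_j$ be the set of edges that ever enter level $j$, and let $b_j=2^jA_{E_j}(R)$. Let $r_j$ be the sum of $2^j|2A_{F'}(R)-A_F(R)|$ over the halvings at level $j$. Then
$$b_0=A(R),\qquad b_{j+1}\le b_j+r_j,\qquad |W(R)-A(R)|\le\sum_j r_j.$$
Level $j$ is halved at most $m/(2^{j+1}k)$ times, on disjoint subsets of $E_j$. By (1) and the Cauchy–Schwarz inequality,
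$$r_j\le2^j\sqrt{16Lw\cdot\frac{m}{2^{j+1}k}\cdot\frac{b_j}{2^j}}=\sqrt{\frac{8Lm\,w\,b_j}{k}}\le\gamma\sqrt{\alpha w\,b_j}\le\gamma\,(b_j+\alpha w).$$
By induction, $b_j+\alpha w\le(1+\gamma)^j\mu(R)$. Hence
$$\sum_j r_j\le\big((1+\gamma)^{2L}-1\big)\mu(R)\le(e^{\eta/2}-1)\mu(R)\le\eta\,\mu(R).\qquad\square$$

### 2.2. Training a model on the sample

The entries of $W$ are large, and for counting we need entries in $[0,1]$. A suitable matrix exists, namely $A$, but we have no room to write it down. We construct one with a short description.

The model is a list of pairs $(R,\delta)$, where $R$ is a rectangle and $\delta=\pm\eta$. It defines a matrix $Q$ with zero diagonal by
$$\theta_{uv}=-2L+\sum_{(R,\delta):\,(u,v)\in R}\delta,\qquad Q_{uv}=\frac{e^{\theta_{uv}}}{1+e^{\theta_{uv}}}\qquad(u\ne v).$$
Entries are computed from the list when they are needed. Let $\tilde Q$ be $Q$ with each entry computed to within $\eta/n^2$. We call $R$ *violated* if
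$$|\tilde Q(R)-W(R)|>8\eta\,\big(W(R)+\alpha\,w(R)\big).$$

**Algorithm 2.** Training, run after the pass.

```
1: if m ≤ s then return P = W            ▷ no halving occurred, so W = A
2: K ← ⌈2Ls/η²⌉;  start with the empty list
3: while some rectangle R of width at most K is violated do
4:     append (R, η · sign(W(R) − Q̃(R))) to the list
5: return the list, which represents P = (Q + Qᵀ)/2
```

We analyze the algorithm through the logistic loss of the model on the true graph. The algorithm cannot evaluate this loss, but $W$ is accurate enough to point in a direction that decreases it. Each rectangle decreases the loss in proportion to the space it occupies.

**Theorem 2.3.** *Algorithms 1 and 2 use one pass and $O(\epsilon^{-2}sL^5)$ space. They produce a symmetric matrix $P\in[0,1]^{n\times n}$ with zero diagonal, whose entries sum to at most $7Lm$, such that for all $x,y\in[0,1]^n$,*
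$$|x^\top Py-x^\top Ay|\le\epsilon\,\big(x^\top Ay+\alpha\|x\|_1+\alpha\|y\|_1\big).\tag{2}$$

*Proof.* The case $m\le s$ is immediate, so assume $\alpha>1$. Define
$$\Phi=\sum_{u\ne v}\Big(\ln(1+e^{\theta_{uv}})-A_{uv}\theta_{uv}\Big).$$
Every term is nonnegative because $A_{uv}\in\{0,1\}$. Initially $\Phi\le n^2e^{-2L}+4Lm\le5Lm$.

Fix a rectangle $R$ of any width, and write $\mu=\mu(R)$ and $D=|A(R)-Q(R)|$. By Lemma 2.2, $W(R)+\alpha w(R)$ lies between $(1-\eta)\mu$ and $(1+\eta)\mu$. Since $\mu\ge1$, the numbers $W(R)-\tilde Q(R)$ and $A(R)-Q(R)$ differ by at most $2\eta\mu$. As $\eta\le1/11$, we obtain two facts.

(a) If $R$ is not violated, then $D\le8\eta(1+\eta)\mu+2\eta\mu\le\epsilon\mu$.

(b) If $R$ is violated, then $D>8\eta(1-\eta)\mu-2\eta\mu\ge5\eta\mu$, and the two numbers have the same sign.

Suppose that $R$ is violated and we append $(R,\delta)$ as in line 4. For each off-diagonal entry in $R$,
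$$\ln(1+e^{\theta_{uv}+\delta})-\ln(1+e^{\theta_{uv}})=\ln\big(1+Q_{uv}(e^\delta-1)\big)\le(\delta+\eta^2)\,Q_{uv}.$$
Using (b) and $Q(R)\le\mu+D$, the change in $\Phi$ is at most
$$\delta\big(Q(R)-A(R)\big)+\eta^2Q(R)\le-\eta D+\eta^2(\mu+D)\le-3\eta^2\mu\le-3\eta^2\alpha\,w(R).$$
Since $\Phi\ge0$, any sequence of such steps has total width at most $5Lm/(3\eta^2\alpha)\le K$.

This has two consequences. First, the loop terminates, and both the list and the search in line 3 fit in $O(KL)$ space. Second, no rectangle of width greater than $K$ is ever violated, since appending it would make $\Phi$ negative. So at termination (a) applies to every rectangle. As $A$ is symmetric, averaging over $R$ and its transpose gives
$$|P(R)-A(R)|\le\epsilon\mu(R)\qquad\text{for all }R.$$

This is (2) for 0/1 vectors. For general $x$ and $y$, choose $a,b\in[0,1]$ uniformly and independently. Apply the 0/1 case to the sets $\{u:x_u>a\}$ and $\{v:y_v>b\}$, and take expectations.

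Finally, a non-edge contributes $-\ln(1-Q_{uv})\ge Q_{uv}$ to $\Phi$, and $\Phi$ never increases. Hence the entries of $Q$, and those of $P$, sum to at most $2m+5Lm\le7Lm$. □

### 2.3. An algorithm without an oracle

For triangles, our estimate is simply $\operatorname{tr}(P^3)/6$. The analysis is the same for every 2-bicritical pattern $H$, so we give it in that generality.

Call a matrix *admissible* if it is symmetric, has zero diagonal, and has entries in $[0,1]$ that sum to at most $7Lm$. Both $A$ and $P$ are admissible. For a family $\mathbf M=(M_e)_{e\in E(H)}$ of admissible matrices, put
$$\mathrm{emb}(\mathbf M)=\sum_{\varphi:V(H)\to V\text{ injective}}\ \prod_{e=\{i,j\}\in E(H)}M_e(\varphi(i),\varphi(j)).$$

**Lemma 2.4.** *Let $H$ be 2-bicritical, and suppose that $M_e=A$ for some edge $e$. Let $\mathbf M'$ be obtained by replacing this one matrix with $P$. Then*
$$|\mathrm{emb}(\mathbf M')-\mathrm{emb}(\mathbf M)|\le\epsilon\,\big(\mathrm{emb}(\mathbf M)+2\alpha(7Lm)^{(h-1)/2}\big).$$

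*Proof.* Let $e=\{i,j\}$, and fix an injective map $\psi$ on $V(H)\setminus\{i,j\}$. Let $c_\psi$ be the product of the factors of the edges that avoid $i$ and $j$.

For $u$ outside the image of $\psi$, let $x_\psi(u)$ be the product of the factors of the edges at $i$ other than $e$, when $i$ is mapped to $u$. On the image of $\psi$, put $x_\psi(u)=0$. Define $y_\psi$ in the same way for $j$. Both vectors lie in $[0,1]^n$. Since $A$ and $P$ have zero diagonal,
$$\mathrm{emb}(\mathbf M)=\sum_\psi c_\psi\,x_\psi^\top Ay_\psi,\qquad \mathrm{emb}(\mathbf M')=\sum_\psi c_\psi\,x_\psi^\top Py_\psi.$$
Apply (2) to each term. The quantity $\sum_\psi c_\psi\|x_\psi\|_1$ is at most the sum in Lemma 1.4 for the graph $H-j$. This graph has a fractional perfect matching, so the sum is at most $(7Lm)^{(h-1)/2}$. The same holds for $y_\psi$ and $H-i$. □

**Theorem 2.5.** *Let $H$ be a fixed 2-bicritical graph. Given $s$ and $\epsilon$, a deterministic one-pass algorithm with $\tilde O(s/\epsilon^2)$ space outputs, on every graph, a number $\hat T$ with*
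$$|\hat T-T_H|\le\epsilon\,\big(T_H+m^{(h+1)/2}/s\big).$$
*Consequently, $\mathrm{Count}(H;m,\tau,\epsilon)$ has a deterministic one-pass algorithm that uses $\tilde O(\min\{m,\ m^{(h+1)/2}/(\epsilon^2\tau)\})$ space.*

*Proof.* Let $q=|E(H)|$ and $\beta=m^{(h+1)/2}/s$. Apply Theorem 2.3 with the parameters
$$\epsilon'=\epsilon/(2q),\qquad s'=\lceil2(7L)^{(h-1)/2}s\rceil.$$
If $m\le s'$, we have the whole graph and count exactly. Otherwise $\beta\ge1$.

Let $N_t$ be the value of $\mathrm{emb}$ when the first $t$ edges of $H$ carry $P$ and the others carry $A$. Then $N_0=|\mathrm{Aut}(H)|\,T_H$, and Lemma 2.4 gives $|N_t-N_{t-1}|\le\epsilon'(N_{t-1}+\beta)$. By induction $N_t+\beta\le(1+\epsilon')^t(N_0+\beta)$, and so
$$|N_q-N_0|\le\big((1+\epsilon')^q-1\big)(N_0+\beta)\le\tfrac23\,\epsilon\,(N_0+\beta).$$
The number $N_q$ depends only on $P$. We compute it to within $\epsilon/3$ by enumerating all injective maps, which takes polylogarithmic extra space. We output the result divided by $|\mathrm{Aut}(H)|$.

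For the last statement, take $s=\lceil m^{(h+1)/2}/\tau\rceil$ and halve $\epsilon$, or store the graph if that is cheaper. □

### 2.4. An algorithm with an edge-triangle oracle

As observed in [18], discarding the edges that the oracle rejects preserves all triangles and leaves $m'\le3T$ edges. This turns our additive error into a multiplicative one. We say that $\tilde T$ is a *$\lambda$-approximation* if $T\le\tilde T\le\lambda T$.

**Theorem 2.6.** *Let $1\le\lambda\le\sqrt m$. With an edge-triangle oracle, a deterministic one-pass algorithm computes a $\lambda$-approximation on every graph with at most $m$ edges, using $\tilde O(m/\lambda)$ space.*

*Proof.* If $\lambda<6$, store the graph. Otherwise apply Theorem 2.5 to the accepted edges with $\epsilon=1/2$ and $s=\lceil12m/\lambda\rceil$, and output $\tilde T=2\hat T+m'^2/s$. Then
$$T\le\tilde T\le3T+2m'^2/s\le(3+6m/s)\,T\le\lambda T.\qquad\square$$

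## 3. Lower Bounds

Throughout this section $m$ is sufficiently large and $n\ge m$. The letter $c$ denotes a sufficiently small positive constant that depends only on the pattern.

### 3.1. Hard instances

Let $g,k,b$ be powers of two, and put $N=gkb$ and $a=Ng$. Let $M$ be a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $M^\top M=kI$. An instance is given by $x=(x_t)$ and $y=(y_t)$, where $t$ ranges over the $a$ elements of $[N]\times[g]$ and $x_t,y_t\in\{\pm1\}^k$. Define
$$f(x,y)=\sum_t x_t^\top My_t,\qquad \Lambda=ak^{3/2}.$$
Since $M$ has operator norm $\sqrt k$, we have $|f|\le\Lambda$. Each term of $f$ is, up to scaling, the Forrelation form of [1].

The graph $G_0(x,y)$ has three parts, each with $2N$ vertices.

- The first part has a vertex $(v,\sigma)$ for each $v\in[N]$ and $\sigma\in\{\pm1\}$.
- The other two consist of blocks $Y(r,i,\sigma)$ and $Z(r,i,\sigma)$, each of $b$ vertices, for $r\in[g]$, $i\in[k]$ and $\sigma\in\{\pm1\}$.
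- The blocks $Y(r,i,\sigma)$ and $Z(r,j,\sigma')$ are completely joined when $\sigma\sigma'=M_{ij}$.
- For each $t=(v,r)$ and $i\in[k]$, the vertex $(v,\sigma)$ is joined to all of $Y(r,i,\sigma x_{t,i})$ and all of $Z(r,i,\sigma y_{t,i})$.

Every vertex in the first part has degree $2N$, and every other vertex has degree $N+kb$. The number of edges is $m_0=4N^2+2N^2/g\le6N^2$.

For $t=(v,r)$, exactly $(k^2+x_t^\top My_t)/2$ pairs $(i,j)$ satisfy $x_{t,i}y_{t,j}=M_{ij}$. Each such pair gives $b^2$ triangles at each of the two vertices $(v,\pm1)$. Thus the number of triangles in $G_0$ is
$$b^2\big(ak^2+f(x,y)\big),\qquad\text{where } b^2ak^2=N^3/g.\tag{3}$$

We obtain $G_3$ from $G_0$ by adding one vertex adjacent to all the others. This adds exactly $m_0$ triangles. For $h\ge4$, we obtain $G_h$ from $G_0$ by adding $h-3$ independent sets of size $N$, each joined to every vertex outside it. The number of copies of $K_h$ in $G_h$ is then $N^{h-3}$ times (3).

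For every $h\ge3$, the graph $G_h$ has at most $(h+3)^2N^2$ edges. All its edges lie in triangles, and its degrees do not depend on $(x,y)$. So neither oracle reveals anything about the instance.

We use the fooling set method, as in the deterministic lower bound of [2]. Stream the edges that depend on $x$ first, followed by all the others. The *transcript* of a run is the list of memory states at the end of each of these two segments, in every pass. An algorithm with $p$ passes and $\ell$ bits has at most $2^{2p\ell}$ transcripts, and the transcript determines the output. If $(x,y)$ and $(x',y')$ have the same transcript, then so does $(x',y)$.

### 3.2. Triangles, cliques and odd cycles

**Theorem 3.1.** *Fix $h\ge3$. Let $0<\epsilon\le1/100$ and $1\le\tau\le c\,m^{h/2}$. Every deterministic $p$-pass algorithm for $\mathrm{Count}(K_h;m,\tau,\epsilon)$ uses*
$$\Omega\Big(\frac1p\min\Big\{m,\ \frac{m^{(h+1)/2}}{\epsilon^2\tau}\Big\}\Big)$$
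*space. This holds even with both oracles, and even on graphs with $O(\sqrt m)$ vertices.*

*Proof.* Choose $N$, then $g$, then $k$ as the largest powers of two with
$$(h+3)^2N^2\le m,\qquad g\le\min\Big\{\frac{N^h}{2\tau},\frac N4\Big\},\qquad k\le\min\Big\{\frac1{2500\epsilon^2},\frac Ng\Big\}.$$
Put $b=N/(gk)$. For small $c$ we have $g\ge1$, and also $k\ge4$ and $b\ge1$.

Since $|f|\le\Lambda\le ak^2/2$ and $m_0\le\frac32N^3/g$, the number of copies of $K_h$ in $G_h$ lies between $N^h/(2g)$ and $3N^h/g$. So every instance satisfies the promise. By (3), the output of the algorithm determines $f(x,y)$ up to an error of
$$3\epsilon\,ak^2=3\epsilon\sqrt k\,\Lambda<\Lambda/16.$$

Let $y(x)_t$ be the vector of signs of $M^\top x_t$, with ties broken arbitrarily. Then $f(x,y(x))=\sum_t\|M^\top x_t\|_1$. For uniform $x$, each coordinate $\zeta$ of $M^\top x_t$ is a sum of $k$ independent signs. Hence $\mathbb E\zeta^2=k$ and $\mathbb E\zeta^4\le3k^2$, and Hölder's inequality gives $\mathbb E|\zeta|\ge\sqrt{k/3}$. So $f(x,y(x))$ has mean at least $\Lambda/2$ and never exceeds $\Lambda$. It follows that $f(x,y(x))\ge\Lambda/4$ for at least one third of all $x$.

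Group these $x$ by the transcript of $(x,y(x))$, and fix a member $x$ of a group. For each $x'$ in that group, the algorithm gives the same output on $(x',y(x))$ as on $(x,y(x))$. Therefore $f(x',y(x))\ge\Lambda/8$.

For uniform $x'$, however, $f(x',y(x))$ is a sum of independent signs whose squared coefficients add up to $\sum_t\|My(x)_t\|_2^2=ak^2$. By Hoeffding's inequality, each group contains at most a fraction
$$\exp\Big(-\frac{\Lambda^2}{128\,ak^2}\Big)=e^{-ak/128}$$
of all vectors. Thus $2^{2p\ell}\ge e^{ak/128}/3$. Finally, our choice of parameters gives
$$ak=Ngk=\Omega\big(\min\{N^2,\ N^{h+1}/(\epsilon^2\tau)\}\big).\qquad\square$$

The same instances show that Theorem 2.6 is tight.

**Theorem 3.2.** *Let $1\le\lambda\le c\sqrt m$. Every deterministic $p$-pass algorithm that computes a $\lambda$-approximation of $T$ on all graphs with at most $m$ edges uses $\Omega(m/(\lambda p))$ space, even with both oracles.*

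*Proof.* Use $G_3$ with $k=1$, $M=(1)$ and $N$ as above. Let $b$ be the smallest power of two with $b\ge12\lambda$, and let $g=N/b$. Then $a=N^2/b$ and $T=m_0+b^2(a+\langle x,y\rangle)$.

Group all $x$ by the transcript of $(x,-x)$. On this input $T=m_0$, so the output is at most $6\lambda N^2\le b^2a/2$. If $x'$ is in the group of $x$, the output on $(x',-x)$ is the same, which forces $\langle x',x\rangle\ge a/2$. Each group therefore contains at most a fraction $e^{-a/8}$ of all vectors. Hence $p\ell=\Omega(a)=\Omega(m/\lambda)$. □

**Theorem 3.3.** *Fix an odd $h\ge5$, and let $1\le\tau\le c\,m^{h/2}$. Every deterministic $p$-pass algorithm for $\mathrm{Count}(C_h;m,\tau,1/100)$ uses $\Omega(\min\{m,\ m^{(h+1)/2}/\tau\}/p)$ space, even with both oracles.*

*Proof.* Let $N$ be the largest power of two with $2hN^2\le m$. Let $b\ge1$ be the smallest power of two with $bN^{h-1}\ge2\tau$. For small $c$ we have $b\le N$. Put $a=N^2/b$, and let $x,y\in\{\pm1\}^a$.

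For each sign $\sigma$, take disjoint sets $V_1^\sigma,\dots,V_{h-1}^\sigma$ and join consecutive sets completely. The first and last sets have size $b$, and the others have size $N$. For each $t\in[a]$ and each $\sigma$, add a vertex joined to all of $V_1^{\sigma x_t}$ and all of $V_{h-1}^{\sigma y_t}$. This graph has at most $2hN^2$ edges and no triangles, and its degrees do not depend on $(x,y)$.

The added vertices and the $h-1$ sets $V_i^+\cup V_i^-$ form $h$ layers arranged in a cycle. Since $h$ is odd, every $h$-cycle visits each layer once. The number of $h$-cycles is therefore
$$\big(1+\langle x,y\rangle/a\big)\,bN^{h-1}.$$

Group all $x$ by the transcript of $(x,x)$. If $|\langle x',x\rangle|\le a/2$, then both $(x',x)$ and $(x,x)$ satisfy the promise, and their counts differ by a factor of at least $4/3$. So $x'$ is not in the group of $x$. Each group therefore contains at most a fraction $2e^{-a/8}$ of all vectors, and $p\ell=\Omega(a)$, as required. □

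### 3.3. Other patterns

We now show that, apart from stars, the 2-bicritical graphs are the only connected patterns that a deterministic one-pass algorithm without oracles can count in sublinear space. Recall that $T_H=O(m^{\rho(H)})$ always holds, so the promise below is of the strongest possible order.

**Theorem 3.4.** *Let $H$ be a connected graph with at least one edge. There is $c_H>0$ such that, for all fixed $\kappa,\epsilon\in(0,c_H]$, the deterministic one-pass space complexity of $\mathrm{Count}(H;m,\kappa m^{\rho(H)},\epsilon)$ without oracles is*

1. *$O(\log n)$ if $H$ is a star;*
2. *$\Omega(\sqrt m)$ and $\tilde O(\sqrt m)$ if $H$ is 2-bicritical;*
3. *$\Omega(m)$ and $\tilde O(m)$ otherwise.*

*Proof.* **Upper bounds.** Single edges are counted exactly. For a star with $r\ge2$ leaves, $\rho(H)=r$ and $T_H=\sum_v\binom{d_v}{r}$, where $d_v$ is the degree of $v$. With $s$ counters, the Misra–Gries algorithm [23] gives integers $\hat d_v\ge0$ with $d_v-2m/s\le\hat d_v\le d_v$. Using them in place of the degrees changes the sum by at most $(2m/s)\sum_vd_v^{r-1}\le(2m)^r/s$. So a constant $s$ suffices.

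Suppose that $H$ is 2-bicritical. Adding the fractional perfect matchings of the graphs $H-v$ and dividing by $h-1$ gives one of $H$. So $\rho(H)=h/2$, and Theorem 2.5 gives $\tilde O(\sqrt m)$. In the third case we store the graph.

**Choice of weights.** Write $\rho=\rho(H)$. By linear programming duality, $\rho$ is the maximum of $\sum_iz_i$ over all $z\in[0,1]^{V(H)}$ with $z_i+z_j\le1$ on every edge. For any graph, this program has an optimum with values in $\{0,\frac12,1\}$ [24].

In case 2, take $z\equiv\frac12$ and let $u$ be any vertex. In case 3, we claim that some half-integral optimum has a zero coordinate $z_u$.

- If $\rho>h/2$, a half-integral optimum has a coordinate equal to 1, and its neighbors have value 0.
- If $\rho=h/2$, choose $u$ such that $H-u$ has no fractional perfect matching. By duality, $H-u$ has a fractional vertex cover of weight less than $(h-1)/2$. Taking the complement shows that the program for $H-u$ has value greater than $(h-1)/2$. By half-integrality the value is at least $h/2$. Extend a half-integral optimum by $z_u=0$.

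In both cases $H$ is connected and is not a star. So $u$ has a neighbor $v$ that has a second neighbor $v'\ne u$.

**The two streams.** Let $N$ be a perfect square that is a small constant fraction of $m$. Let $B$ be the graph obtained from $H$ by replacing each vertex $i$ with a set $V_i$ of size $N^{z_i}$, and each edge with a complete bipartite graph. Then $B$ has $O(N)$ edges. It has $N^\rho$ *canonical* embeddings of $H$, which send each $i$ into $V_i$.

Put $D=N^{1-z_u}$, and note that $|V_v|\le D$. We prove a lower bound of $\Omega(D)$. This is $\Omega(\sqrt m)$ in case 2 and $\Omega(m)$ in case 3.

Fix $V_u$ and a disjoint ground set of $8D$ vertices, and consider the subsets of the ground set of size $4D$. For each such $X$, the number of $X'$ with $|X\setminus X'|<D$ is at most $\big(\sum_{i\le D}\binom{4D}{i}\big)^2\le2^{7D}$. A greedy choice therefore gives $2^{\Omega(D)}$ subsets with $|X\setminus X'|\ge D$ for every two of them.

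Start the stream with all $4N$ edges between $V_u$ and one of these subsets. If the memory is less than a small constant times $D$, two subsets $X$ and $X'$ lead to the same state. Place $V_v$ inside $X\setminus X'$, and place the remaining sets $V_i$ on fresh vertices. Continue both streams with all edges of $B$ except those between $V_u$ and $V_v$, and then with a vertex-disjoint copy of $B$.

Call the resulting graphs $G$ and $G'$. The algorithm gives the same output on both. Each has at most $m$ edges and between $N^\rho$ and $O(N^\rho)$ embeddings of $H$, so both satisfy the promise when $c_H$ is small.

**The gap.** Define a map $\pi$ from the non-isolated vertices of $G'$ to those of $G$. It sends $X'$ bijectively onto $X$ and fixes every other vertex. It induces a bijection between the oriented edges of $G'$ and those of $G$. Since $H$ has no isolated vertices, distinct embeddings $\varphi$ in $G'$ give distinct homomorphisms $\pi\circ\varphi$ to $G$.

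Almost all of these homomorphisms are injective. Injectivity fails only if, for some $i$, we have $\varphi(i)\in X'$ and $\pi(\varphi(i))$ is the image under $\varphi$ of another vertex. Fix $i$ and the restriction of $\varphi$ to $H-i$. All vertices of $X'$ have the same neighborhood in $G'$. So if one of them is a valid value of $\varphi(i)$, then at least $4D-h$ are, and at most $h$ of them cause a failure. The failures are thus at most a fraction $h^2/(4D-h)$ of the embeddings in $G'$, which is $o(N^\rho)$ in total.

No canonical embedding in the first copy of $B\subseteq G$ has the form $\pi\circ\varphi$. The edge $uv$ would force $\varphi(v)\in X'$, while the edge $vv'$ would force $\varphi(v)\in V_v$, and these two sets are disjoint.

Hence $G$ has at least $(1-o(1))N^\rho$ more embeddings than $G'$. The two counts differ by a constant factor greater than 1. For small $c_H$, the common output is wrong on one of the graphs. □

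### 3.4. Discussion

The price of determinism depends sharply on the pattern. With $\Theta(m^2)$ four-cycles or $\Theta(m^{3/2})$ triangles, a randomized one-pass algorithm needs only polylogarithmic space [21]. Deterministically, the first problem needs linear space and the second needs about $\sqrt m$.

Theorem 3.4 does not remain true with a degree oracle. The number of paths with three edges is $\sum_{uv\in E}(d_u-1)(d_v-1)-3T$, and $T=O(m^{3/2})$. When there are $\Omega(m^2)$ such paths, the oracle reduces the space from $\Omega(m)$ to $O(\log n)$.

The model $P$ can also serve as a trained oracle with a guarantee on every graph. For an edge $e=\{u,v\}$, predict $t_e$ by $\hat t_e=(P^2)_{uv}$, where $P$ is the model built in Theorem 2.5 for triangles. Let $F$ be the set of edges on which the prediction is too high. Apply Lemma 2.4 twice to the family $(A_F,A,A)$, and do the same for $E\setminus F$. This gives
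$$\sum_{e\in E}|\hat t_e-t_e|=O\big(\epsilon\,(T+m^2/s)\big).$$

## 4. Conclusion

We determined the deterministic space complexity of triangle counting in insertion-only streams, up to polylogarithmic factors, as a function of $m$, $\tau$ and $\epsilon$. One pass without an oracle achieves the bound, and a constant number of passes with degree and edge-triangle oracles cannot improve it. The benefit of the edge-triangle oracle is a deterministic $\lambda$-approximation in $\tilde O(m/\lambda)$ space on every graph. The same method gives tight bounds for cliques and, at constant $\epsilon$, for odd cycles.

Several questions remain. We do not know whether the optimal space can be achieved in polynomial time. Our lower bounds do not cover the vertex-arrival model or the heavy-edge oracle of [9]. For 2-bicritical patterns other than cliques and odd cycles, we have shown that Theorem 2.5 is tight only when $\tau=\Theta(m^{h/2})$ and $\epsilon$ is constant.

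## References

[1] S. Aaronson, *BQP and the polynomial hierarchy*, STOC, 2010.

[2] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. Syst. Sci., 58 (1999).

[3] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich, *Deterministic sampling and range counting in geometric data streams*, ACM Trans. Algorithms, 3 (2007).

[4] Z. Bar-Yossef, R. Kumar, and D. Sivakumar, *Reductions in streaming algorithms, with an application to counting triangles in graphs*, SODA, 2002.

[5] S. K. Bera and A. Chakrabarti, *Towards tighter space bounds for counting triangles and other substructures in graph streams*, STACS, 2017.

[6] V. Braverman, R. Ostrovsky, and D. Vilenchik, *How hard is counting triangles in the streaming model?*, ICALP, 2013.

[7] H. Brönnimann, B. Chazelle, and J. Matoušek, *Product range spaces, sensitive sampling, and derandomization*, SIAM J. Comput., 28 (1999).

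[8] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis, *Node embeddings and exact low-rank representations of complex networks*, NeurIPS, 2020.

[9] J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff, and M. Zhang, *Triangle and four cycle counting with predictions in graph streams*, ICLR, 2022.

[10] A. Diddapur, *Deterministic streaming lower bounds for approximate maximum clique and maximum independent set*, arXiv:2609.18635, 2026.

[11] A. Etgar, A. Gilbert, Q. Liu, and A. McGregor, *Parameter-free triangle counting*, arXiv:2609.24829, 2026.

[12] H. Fichtenberger and P. Peng, *Approximately counting subgraphs in data streams*, PODS, 2022.

[13] E. Friedgut, *Hypergraphs, entropy, and inequalities*, Amer. Math. Monthly, 111 (2004).

[14] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19 (1999).

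[15] B. Green and T. Tao, *The primes contain arbitrarily long arithmetic progressions*, Ann. of Math., 167 (2008).

[16] M. Hardt and G. N. Rothblum, *A multiplicative weights mechanism for privacy-preserving data analysis*, FOCS, 2010.

[17] R. Jayaram and J. Kallaugher, *An optimal algorithm for triangle counting in the stream*, APPROX/RANDOM, 2021.

[18] H. Jowhari and A. Rahmati, *Space-efficient algorithms for counting triangles in data streams using trained oracles*, Comput. Methods Differ. Equ., DOI:10.22034/cmde.2025.65909.3060.

[19] Y. P. Liu, H.-A. Nguyen, N. G. Singer, and D. P. Woodruff, *Streaming complexity separations for dense and sparse graphs*, arXiv:2605.09814, 2026.

[20] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[21] M. Manjunath, K. Mehlhorn, K. Panagiotou, and H. Sun, *Approximate counting of cycles in streams*, ESA, 2011.

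[22] A. McGregor, S. Vorotnikova, and H. T. Vu, *Better algorithms for counting triangles in data streams*, PODS, 2016.

[23] J. Misra and D. Gries, *Finding repeated elements*, Sci. Comput. Program., 2 (1982).

[24] G. L. Nemhauser and L. E. Trotter, *Properties of vertex packing and independence system polyhedra*, Math. Programming, 6 (1974).

[25] W. R. Pulleyblank, *Minimum node covers and 2-bicritical graphs*, Math. Programming, 17 (1979).

[26] P. Sawettamalya and H. Yu, *Gap-majority lemmas in communication complexity*, arXiv:2607.07396, 2026.

[27] L. Trevisan, M. Tulsiani, and S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, CCC, 2009.
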